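# The best M-matrix minorants for multivariate gamma rectangle probabilities, up to an absolute scale factor and for all shape parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate gamma distribution function can be bounded from below by passing from the correlation matrix $R$ to an entrywise smaller one whose inverse is an M-matrix. The best bound obtainable in this way is determined here up to an absolute scale factor for the rectangle. For every non-singular $R$ with non-negative entries and every shape of the rectangle, a single ultrametric minorant is optimal in this sense for all sizes of the rectangle and all shape parameters $\alpha>0$. The proof gives a two-sided estimate, uniform in $\alpha>0$, for every gamma distribution function whose inverse correlation matrix is an M-matrix. For integer degrees of freedom and probabilities of at least $1/2$, the method loses only an absolute factor in the critical values, whereas minorants with a bounded number of one-factorial blocks can lose a factor of order $\log n$. For small probabilities all such minorants can be exponentially bad.

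## 1. Introduction

Let $(X_1,\dots,X_n)$ have the $\Gamma_n(\alpha,R)$-distribution with the Laplace transform (Lt)

$$|I_n+RT|^{-\alpha},\qquad T=\mathrm{Diag}(\tau_1,\dots,\tau_n), \tag{1.1}$$

and the cumulative distribution function (cdf) $F(y;\alpha,R)$, where $R=(r_{ij})$ is a non-singular correlation matrix. For $\alpha=\frac12$ we have $X_i=\frac12Z_i^2$ with an $N_n(0,R)$-vector $Z$. If $R^{-1}$ is an M-matrix, i.e. has no positive off-diagonal element, then the distribution exists for all $\alpha>0$ (see [2]).

A correlation matrix $R_0\le R$ whose inverse is an M-matrix is called here an "M-minorant" of $R$. Extending a Gaussian inequality of Bølviken [3], Royen proved for M-minorants with positive entries that

$$F(y;\alpha,R_0)\le F(y;\alpha,R),\qquad 2\alpha\in\mathbb N\cup([(n-1)/2],\infty) \tag{1.2}$$

(see [13] and theorem 4 in [14]). The numerical bounds in section 5 of [14] rest on (1.2), mainly with minorants consisting of two or three one-factorial blocks. The difficulty of finding a good and computable minorant for a general $R$ is pointed out there. The question is therefore how much can be gained by the best choice of $R_0$.

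We fix the shape of the rectangle by positive numbers $b_1,\dots,b_n$ and write

$$P_R(x;\alpha)=F(x^2b_1^2,\dots,x^2b_n^2;\alpha,R),\qquad x>0 .$$

Let $u_1,\dots,u_n$ be unit vectors with the Gram matrix $R$, and $u_0=0$. On $V=\{0,1,\dots,n\}$ we use the metric $d(s,t)=|u_s-u_t|$ with closed balls $B(t,r)$. Thus $d(t,0)=1$ and $d(s,t)^2=2-2r_{st}$ for $s,t\ge1$. A measure $\mu$ on $\{1,\dots,n\}$, of any total mass, is called "$x$-majorizing" if

$$\int_0^1\sqrt{\log_+\frac1{\mu(B(t,r))}}\,dr\le xb_t,\qquad t=1,\dots,n. \tag{1.3}$$

With $a=\sqrt{1+\alpha}$ it is called "$x$-admissible" if in addition

$$\mu(B(t,xb_t/a))\ge1\quad\text{for all } t\ge1 \text{ with } xb_t<a. \tag{1.4}$$

The smallest mass $m(x)$ of an $x$-admissible measure is positive and non-increasing in $x$. We define

$$J_R(x;\alpha)=2\alpha\int_x^\infty m(y)\,\frac{dy}y .$$

A correlation matrix is called "nested" (ultrametric) if $0\le r_{ij}<1$ for $i\ne j$ and $r_{ij}\ge\min(r_{ik},r_{kj})$ for all indices. The main result is the following one (theorem 3). There is an absolute constant $C$ such that every $R$ with non-negative entries has a nested M-minorant $R_*$, depending only on $R$ and $b$, with

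$$P_{R_0}(x/C;\alpha)\ \le\ \exp(-J_R(x;\alpha))\ \le\ P_{R_*}(Cx;\alpha) \tag{1.5}$$

for all M-minorants $R_0$ of $R$, all $x>0$ and all $\alpha>0$.

The left inequality, proved in section 3, is the limit of the method. The right one, proved in section 4, shows that this limit is reached by a matrix whose cdf requires only iterated one-dimensional integrals. In section 5 it follows that (1.2) holds up to a scale factor for all $\alpha>0$ if $R^{-1}$ is an M-matrix too. The optimal bound is also compared there with the true probability. The constant $C$ is not optimized, and nothing is asserted about the additive "excess" in the Gaussian correlation inequality, which is a finer quantity.

For Gaussian processes, lower bounds of small rectangle probabilities by chaining go back to Talagrand [16]. An integral of covering numbers against $dy/y$ appears in Aurzada and Lifshits [1] under a doubling condition. Weber [17] used majorizing measures for such bounds and also gave an upper bound for ultrametric processes. Recently Mourtada [10] characterized the small quantiles of general Gaussian suprema by a truncated chaining functional of the convexified index set. In contrast, $J_R$ uses only the distances of the original points, which makes it monotone in the entries of $R$. Moreover, (1.5) includes non-integer and arbitrarily small $2\alpha$, where no Gaussian representation is available.

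Among the tools, lemma 3 is a variant of Foster's theorem [6], and resistance estimates were combined with majorizing measures by Ding, Lee and Peres [5]. Lower bounds for $X$ by independent gamma variables were used by Marcus and Rosen [8]. The hierarchy in section 4 is related to the clustering of Dasgupta and Long [4].

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line. Inequalities between matrices or vectors are entrywise, and $\preceq$ is the positive semi-definite order. $\Sigma_S$ is a principal submatrix and $\Sigma_{A|S}$ a Gaussian conditional covariance matrix. We put $\alpha_*=\min(\alpha,1)$.

## 2. Some formulas and auxiliary results

Two published theorems are used in the following form.

*Gaussian correlation inequality (GCI)* [12]. The centered Gaussian measure of an intersection of symmetrical convex sets is at least the product of their measures.

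*Majorizing measure theorem* [15]. Every non-empty $A\subseteq\{1,\dots,n\}$ carries a probability measure $\mu_A$ with

$$\int_0^\infty\sqrt{\log\frac1{\mu_A(B(t,r))}}\,dr\le C\,E\max_{s\in A}Z_s,\qquad t\in A. \tag{2.1}$$

In the next two lemmas $\Sigma$ is a covariance matrix and $K=\Sigma^{-1}$ is an M-matrix. Then $\Sigma\ge0$, and all $\Sigma_S$ and $\Sigma_{A|S}$ have M-matrix inverses too. Both lemmas rest on known properties of Poisson ensembles of loops (see [7]), but short proofs are included.

**Lemma 1.** For all $\alpha>0$, every index set $S$ and disjoint index sets $A_1,\dots,A_p$,

$$F(y;\alpha,\Sigma)\le F(y_S;\alpha,\Sigma_S)\,F(y_{S^c};\alpha,\Sigma_{S^c|S}), \tag{2.2}$$

$$F(y;\alpha,\Sigma)\le\prod_lF\big(y_{A_l};\alpha,(K_{A_l})^{-1}\big). \tag{2.3}$$

**Proof.** By the series for the logarithm of a determinant, the negative logarithm of the Lt equals

$$\alpha\sum_i\log\Big(1+\frac{\tau_i}{K_{ii}}\Big)+\alpha\sum_{k\ge2}\frac1k\sum\prod_{l=1}^k\frac{|K_{i_li_{l+1}}|}{K_{i_li_l}}\Big(1-\prod_{l=1}^k\Big(1+\frac{\tau_{i_l}}{K_{i_li_l}}\Big)^{-1}\Big).$$

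The inner sum runs over the closed paths $i_1,\dots,i_k,i_{k+1}=i_1$ with $i_l\ne i_{l+1}$. Hence $X$ is a sum of independent non-negative vectors, each supported by one point or by the vertices of one closed path. The terms belonging to points and paths within $A$ add up to a $\Gamma(\alpha,(K_A)^{-1})$-vector. This gives (2.3). For $A=S^c$ we have $(K_A)^{-1}=\Sigma_{S^c|S}$, and $X_S$ depends only on the remaining terms. This gives (2.2). □

**Lemma 2.** For all $\alpha>0$,

$$1-F(y;\alpha,\Sigma)\ge\tfrac12\alpha_*\big(1-F(4y;\tfrac12,\Sigma)\big).$$

**Proof.** For $\alpha\ge\frac12$ this holds because $F$ decreases in $\alpha$. For $\alpha<\frac12$ write a $\Gamma(\frac12,\Sigma)$-vector as $X=X'+X''$, with independent terms of the shapes $\alpha$ and $\frac12-\alpha$. For a fixed index $t$,

$$|I_n+\Sigma T|=\Delta\cdot(1+\sigma_{tt}(\tau_t+\varphi)),$$

where $\Delta>0$ and $\varphi\ge0$ depend only on the $\tau_s$ with $s\ne t$. Given $X'_t=z$, the other components of $X'$ therefore have the Lt $\Delta^{-\alpha}e^{-z\varphi}$, and similarly for $X''$. Consequently the conditional law of $X$ given $(X'_t,X''_t)$ depends only on $X_t$. Thus the beta variable $\xi_t=X'_t/X_t$ is independent of the whole vector $X$.

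From $E\xi_t=2\alpha$ and $E\xi_t^2\ge\frac43\alpha$ we get

$$P(\xi_t>\tfrac14)\ge E\xi_t^2-\tfrac14E\xi_t\ge\tfrac12\alpha .$$

Now decompose the event $\{X\not\le4y\}$ according to the first $t$ with $X_t>4y_t$. □

The inverse of a nested matrix is an M-matrix [9]. Its cdf is obtained from the tree of its clusters. Let $r_v$ be the smallest correlation within the cluster $v$, with $r_v=1$ for leaves, and add a root with $r_v=0$ if there is none. With the non-central gamma density $g_\alpha(z;\lambda)$, put $h_i(z)=1\{z\le y_i\}$ for the leaves and

$$h_v(z)=\prod_{w\text{ child of }v}\int_0^\infty h_w\big((r_w-r_v)z'\big)\,g_\alpha\Big(z';\frac z{r_w-r_v}\Big)dz'. \tag{2.4}$$

Then $F(y;\alpha,R)=h_{\rm root}(0)$. For $\alpha=\frac12$ this is a Gaussian random walk on the tree, and for general $\alpha$ the recursion gives the $2\alpha$-th power of the same Lt. The inequality (1.2) holds for nested $R_0$ with zero entries too, by a limit from $(1-\eta)R_0+\eta\vec1\vec1'$ and $(1-\eta)R+\eta\vec1\vec1'$.

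Finally, we need the weighted farthest-point sequence $t_0=0,t_1,\dots,t_n$. Here $t_i$ maximizes $d(t,\{t_0,\dots,t_{i-1}\})/b_t$, and the maximum is denoted by $\varepsilon_i$. The $\varepsilon_i$ are non-increasing, and

$$d\big(t,\{0\}\cup\{t_i:\varepsilon_i>r\}\big)\le rb_t\qquad\text{for all } t\ge1,\ r>0. \tag{2.5}$$

For $1\le i<k$ we have both $d(t_i,t_k)\ge\varepsilon_kb_{t_k}$ and $d(t_i,t_k)\ge\varepsilon_i(b_{t_i}-b_{t_k})$. Therefore

$$d(t_i,t_k)\ge\tfrac12\varepsilon_k\max(b_{t_i},b_{t_k}). \tag{2.6}$$

## 3. An upper bound for infinitely divisible gamma distribution functions

In this section $R^{-1}$ is an M-matrix.

**Theorem 1.** For all $x>0$ and $\alpha>0$,

$$P_R(x/C;\alpha)\le\exp(-J_R(x;\alpha)).$$

The proof is prepared by four lemmas.

**Lemma 3.** Let $A_1,\dots,A_p\subseteq\{1,\dots,n\}$ be disjoint, with $c_l\in A_l\subseteq B(c_l,\theta_l)$, $\theta_l\ge0$, and $d(c_l,c_{l'})\ge3(\theta_l+\theta_{l'})$ for $l\ne l'$. Put $U=\bigcup A_l$, $K=(R_U)^{-1}$ and $\kappa_l=\sum_{s\in A_l,\,t\in U\setminus A_l}|K_{st}|$. Then

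$$\sum_l\theta_l^2\kappa_l\le p .$$

**Proof.** Let $v_s$ be the orthogonal projection of $u_s$ on the span of the $u_{c_l}$, and $h_s=|v_s|$. Since $\sum K_{st}u_su_t'$ is the projection on the span of all $u_s$, $s\in U$, we have

$$p=\sum K_{st}\langle v_s,v_t\rangle=\sum K_{st}h_sh_t+\sum_{s\ne t}|K_{st}|\big(h_sh_t-\langle v_s,v_t\rangle\big).$$

The first sum on the right and all terms of the second are non-negative. For $s\in A_l$ we have $|v_s-u_{c_l}|\le\theta_l$ and $1-\theta_l\le h_s\le1$. Hence, for $t\in A_{l'}$ with $l'\neq l$,

$$2\big(h_sh_t-\langle v_s,v_t\rangle\big)=|v_s-v_t|^2-(h_s-h_t)^2\ge3(\theta_l+\theta_{l'})^2 .\ \ □$$

If $A_l=\{t\}$, then $(KR_U)_{tt}=1$ implies

$$K_{tt}\le1+\kappa_l. \tag{3.1}$$

**Lemma 4.** Let $S=\{s_1,\dots,s_p\}\subseteq\{1,\dots,n\}$ and $\rho_i=d(s_i,\{0,s_1,\dots,s_{i-1}\})$. Then $|R_S|\ge c^p\prod\rho_i^2$.

**Proof.** Let $\delta_t$ be the distance from $t\in S$ to its nearest neighbour in $S\cup\{0\}$. Lemma 3 with singletons and $\theta_t=\delta_t/6$, together with (3.1), provides a $t$ with $K_{tt}\le72/\delta_t^2$. Since $|R_S|=|R_{S\setminus\{t\}}|/K_{tt}$, we join $t$ to that neighbour, delete it and repeat. The result is a tree on $S\cup\{0\}$ with the root $0$ and edge lengths $\ell_t$, for which

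$$|R_S|\ge72^{-p}\prod\ell_t^2 .$$

The balls $B(s_i,r/2)$ with $\rho_i>r$ are disjoint and do not contain $0$. The path from such an $s_i$ to the root leaves its ball, so the edges starting in this ball have a total length of at least $r/2$. Therefore

$$\#\{i:\rho_i>r\}\le\sum_t\min(1,2\ell_t/r).$$

Integration against $dr/r$ over $(r_0,\infty)$, with $r_0$ below all $\rho_i$ and $\ell_t$, yields $\prod\rho_i\le(2e)^p\prod\ell_t$. □

Now let $S\subseteq\{1,\dots,n\}$ be arbitrary, and define

$$\Lambda=-\log F\big((b_t^2)_{t\notin S};\alpha,R_{S^c|S}\big),\qquad k=|S|+\Lambda/\alpha_*. \tag{3.2}$$

Put $b_0=0$. For $0<\eta\le1$, a set $H\subseteq\{1,\dots,n\}$ is called "$\eta$-separated" if $d(s,t)\ge3\eta(b_s+b_t)$ for all different $s,t\in H\cup\{0\}$. A point $s\ge1$ is called "$\eta$-heavy" if

$$E\max_{t\in A(s,\eta)}(Z_t-Z_s)\ge18b_s,\qquad A(s,\eta)=\{t\ge1:\ d(s,t)\le\eta b_s,\ b_t\le3b_s\}.$$

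**Lemma 5.** An $\eta$-separated set has at most $k\exp(C/\eta^2)$ points. If all its points are $\eta$-heavy, it has at most $Ck$ points.

**Proof.** Let the points be $c_1,\dots,c_p$, and $\theta_l=\eta b_{c_l}\le\frac13$. We may suppose $p>2|S|$. Take $A_l=\{c_l\}$ for the first assertion and $A_l=A(c_l,\eta)$ for the second.

The open balls around the $c_l$ with the radii $3\theta_l$ are disjoint. Discarding those which meet $S$ leaves $p'\ge p/2$ centers. We apply lemma 3 to the remaining sets together with the points of $S$, taken with the radius $0$. This gives $\sum\theta_l^2\kappa_l\le2p'$, so at least $p/4$ of the sets satisfy $\theta_l^2\kappa_l\le4$.

Let $Y^{(l)}$ be centered Gaussian with the covariance matrix $(K_{A_l})^{-1}$. The inverse of $R_{U\setminus S|S}$ is $K_{U\setminus S}$. Thus (2.3) and lemma 2 imply

$$\Lambda\ge\tfrac12\alpha_*\sum_lP\big(|Y_t^{(l)}|>3b_t\text{ for some }t\in A_l\big). \tag{3.3}$$

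For a singleton with $\theta_l^2\kappa_l\le4$, the variance is at least $\theta_l^2/5$ by (3.1). The probability in (3.3) is then at least $\exp(-C/\eta^2)$, which proves the first assertion.

For the second assertion it suffices to show that this probability is at least $\frac34$ if $\theta_l^2\kappa_l\le4$. We omit the index $l$ and denote the center by $o$. The Schur complement formula shows that $L=K_A-(R_A)^{-1}$ is positive semi-definite with non-negative entries. Moreover,

$$\sum L_{st}r_{st}=\mathrm{tr}(K_AR_A)-|A|\le\kappa .$$

Within $A$ we have $r_{st}\ge1-2\theta^2\ge\frac12$, and hence $\sum L_{st}\le2\kappa$.

Consider the operator $M=\sum L_{st}u_su_t'$ on the span of the $u_s$, $s\in A$. The components of the $u_s$ orthogonal to $u_o$ have lengths at most $\theta$, so

$$\mathrm{tr}\,M-u_o'Mu_o\le2\theta^2\kappa\le8 .$$

The eigenvalues of $M$ other than the largest therefore add up to at most $8$, and $\mathrm{tr}\,M(I+M)^{-1}\le9$.

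Split a standard Gaussian vector on this span into independent parts $g'+g''$ with the covariances $(I+M)^{-1}$ and $M(I+M)^{-1}$. The variables $Y_t=\langle u_t,g'\rangle$ have the covariance matrix $((R_A)^{-1}+L)^{-1}=(K_A)^{-1}$, and

$$E\max_{t\in A}(Y_t-Y_o)\ge18b_o-\theta E|g''|\ge15b_o .$$

By the Gaussian Poincaré inequality this maximum has a variance of at most $\theta^2\le b_o^2$. So it exceeds $13b_o$ with a probability of at least $\frac34$. But $|Y_t|\le3b_t$ for all $t\in A$ would bound it by $12b_o$. □

**Lemma 6.** There is a $C_1$-majorizing measure of mass at most $C_1k$, where $C_1\geq 1$ is an absolute constant.

**Proof.** From any set $E$ an $\eta$-separated subset is selected as follows. Run through $E$ in the order of increasing $b_t$, and keep a point whenever separation is preserved. For every $t\in E$ there is then an $s$, which is selected or equal to $0$, with

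$$b_s\le b_t,\qquad d(s,t)\le6\eta b_t. \tag{3.4}$$

Put $\eta_j=2^{-j}$. Let $H_0$ be the $1$-separated selection from all points. For $j\ge1$ let $H_j$ be the $\eta_j$-separated selection from the $\eta_j$-heavy points. By lemma 5, $|H_j|\le Ck$.

Let $\bar H_j=\{0\}\cup H_0\cup\dots\cup H_j$, and let $j(t)\in\{1,2,\dots,\infty\}$ be the first $j$ with $d(t,\bar H_j)>6\eta_jb_t$. The points of $E_j=\{t:j(t)=j\}$ are not $\eta_j$-heavy, and they satisfy

$$6\eta_jb_t<d(t,\bar H_j)\le12\eta_jb_t .$$

Let $D_j$ be the $(\eta_j/18)$-separated selection from $E_j$. By lemma 5, $|D_j|\le k\exp(C_24^j)$. For $t\in E_j$, (3.4) gives an $s$ with $b_s\le b_t$ and $d(s,t)\le\eta_jb_t/3$. This $s$ cannot be $0$, so it belongs to $D_j$. Then

$$6\eta_jb_t<d(t,\bar H_j)\le\eta_jb_t/3+12\eta_jb_s$$

shows that $b_t\le3b_s$, and therefore $t\in A(s,\eta_j)$.

With the measures from (2.1) we define

$$\mu=\sum_{j\ge0}2^{-j}\sum_{s\in H_j}\delta_s+\sum_{j\ge1}e^{-(C_2+1)4^j}\sum_{s\in D_j}\mu_{A(s,\eta_j)} .$$

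Its mass is at most $Ck$. If $i<j(t)$ and $6\eta_ib_t\le r<1$, then $\mu(B(t,r))\ge2^{-i}$. These radii contribute at most $Cb_t\sum_i2^{-i}\sqrt i$ to the integral in (1.3), and they are all the radii if $j(t)=\infty$. If $j(t)=j<\infty$, the remaining radii $r<12\eta_jb_t$ contribute at most

$$12\eta_jb_t\sqrt{(C_2+1)4^j}+Cb_s\le Cb_t ,$$

by (2.1) and because $s$ is not heavy. □

**Proof of theorem 1.** Since $b$ can be rescaled, it is sufficient to find absolute constants $C_3,x_0$ with $J_R(C_3;\alpha)\le-\log P_R(x_0;\alpha)$. We choose

$$S=\{t_i:\varepsilon_i>1/a\},\qquad W=\sum_{t_i\in S}\log(a\varepsilon_i).$$

The univariate gamma cdf satisfies $G_\alpha(z)\le z^\alpha/\Gamma(1+\alpha)\le(Cz/a^2)^\alpha$. Apply (2.2) first to $S$, and then successively to the single points of $S$. The conditional variances occurring in these steps have the product $|R_S|$. With lemma 4 we obtain, for $x_0\le1$,

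$$P_R(x_0;\alpha)\le e^{-\Lambda}\,|R_S|^{-\alpha}\prod_{t\in S}\Big(\frac{Cx_0b_t}a\Big)^{2\alpha}\le e^{-\Lambda}\prod_{t_i\in S}\Big(\frac{Cx_0}{a\varepsilon_i}\Big)^{2\alpha}.$$

For a sufficiently small absolute $x_0$ this means

$$-\log P_R(x_0;\alpha)\ge2\alpha(W+2|S|)+\Lambda. \tag{3.5}$$

With $\mu$ from lemma 6 and $y\ge1$ we put

$$\mu_y=\sum_{t_i\in S}\min(1,a\varepsilon_i/y)\,\delta_{t_i}+\frac{e^{-a^2}}{2C_1y}\,\mu .$$

Let $rb_t<1$. If $r\ge1/a$, then (2.5) gives $\mu_y(B(t,rb_t))\ge\min(1,ar/y)$. In particular this mass is at least $1$ for $r\ge y/a$. If $r<1/a$, the second term of $\mu_y$ can be used. So for all $r<y/a$,

$$\mu_y(B(t,rb_t))\ge\frac{e^{-a^2}}{2C_1}\cdot\frac{ar}y\cdot\min\big(1,\mu(B(t,rb_t))\big).$$

The integral in (1.3) for $\mu_y$ is therefore at most

$$b_t\int_0^{y/a}\sqrt{a^2+\log(2C_1)+\log\frac y{ar}}\,dr+C_1b_t\le C_3yb_t ,$$

and $\mu_y$ is $C_3y$-admissible. We integrate its mass against $2\alpha\,dy/y$ over $(1,\infty)$ and use $\alpha e^{-a^2}\le\alpha_*$. This yields

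$$J_R(C_3;\alpha)\le2\alpha(W+|S|)+\alpha e^{-a^2}k\le2\alpha(W+2|S|)+\Lambda .$$

The assertion now follows from (3.5). □

## 4. The construction of a nested matrix

Now $R$ is any non-singular correlation matrix.

**Theorem 2.** There is an ultrametric $\hat d\ge d$ on $V$, depending only on $R$ and $b$, with the following property. Let $R'$ be a non-singular correlation matrix whose metric is at most $\hat d$. Suppose that $2\alpha\in\mathbb N$, or that $\alpha>0$ and $R'^{-1}$ is an M-matrix. Then

$$P_{R'}(Cx;\alpha)\ge\exp(-J_R(x;\alpha))\qquad\text{for all }x>0 .$$

First the points are ordered, and then the ultrametric is built from this order.

**Lemma 7.** The indices $1,\dots,n$ can be renumbered, independently of $x$ and $\alpha$, so that with $V(N)=\{t\in V:t\le N\}$ and $k=m(x)$,

$$d(t,V(2k))\le4xb_t/a,\qquad\sum_{l\ge0}4^l\,d\big(t,V(4k\exp(2\cdot16^l))\big)\le3xb_t. \tag{4.1}$$

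**Proof.** For $i\in\mathbb Z$ let $\mu_i$ be a measure of mass at most $2^i$ which is $x$-majorizing for the smallest possible $x\ge0$. It exists by lower semi-continuity. Let $\sigma_{i,l}(t)$ be the least $r\le1$ with $\mu_i(B(t,r))\ge\exp(-16^l)$, or $1$ if there is none.

From the balls $B(t,\sigma_{i,l}(t))$ with radii below $1$, select disjoint ones greedily in the order of increasing radii. Their centers form a set $V_{i,l}$ with

$$|V_{i,l}|\le2^i\exp(16^l),\qquad d(t,V_{i,l}\cup\{0\})\le2\sigma_{i,l}(t).$$

For $r<\sigma_{i,l}(t)$ the integrand in (1.3) exceeds $4^l$. Hence $\sum_l4^l\sigma_{i,l}(t)\le\frac43xb_t$ whenever $\mu_i$ is $x$-majorizing.

Give $t$ as its priority the smallest of the following numbers: its position in the farthest-point sequence, and the numbers $2^i\exp(2\cdot16^l)$ with $t\in V_{i,l}$. The number of points with a priority of at most $N$ is bounded by

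$$N+2N\sum_le^{-16^l}\le2N .$$

We number the points by increasing priority. The second inequality in (4.1) follows by choosing $i$ with $2^{i-1}<k\le2^i$.

By (2.6), the balls $B(t_i,xb_{t_i}/a)$ with $\varepsilon_i>4x/a$ are disjoint, and their radii are below $1$. By (1.4) there are at most $k$ of them. So the first inequality follows from (2.5). □

Put $r_j=4^j$, $j\in\mathbb Z$. A net $Q_j$ is obtained by running through $0,1,\dots,n$ and keeping each point whose distance from all previously kept points exceeds $r_j$. Every $t$ is then within $r_j$ of some $s\in Q_j$ with $s\le t$.

For very negative $j$ put $\pi_j(t)=t$. Recursively, let $\pi_j(t)$ be the smallest $s\in Q_j$ with $d(s,\pi_{j-1}(t))\le2r_j$. Then $d(t,\pi_j(t))\le\frac83r_j$, and $\pi_j\equiv0$ for $j\ge0$. The fibres of $\pi_j$ are called the clusters of level $j$, and $\pi_j(t)$ is called the label. The clusters form a hierarchy, so

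$$\hat d(s,t)=\min\{6r_j:\pi_j(s)=\pi_j(t)\},\qquad s\ne t,$$

is an ultrametric with $\hat d\ge d$. Furthermore,

$$d(t,V(N))\le r_j/3\quad\Longrightarrow\quad\pi_j(t)\le N, \tag{4.2}$$

because some point of $Q_j\cap V(N)$ then lies within $r_j+\frac13r_j+\frac23r_j$ of $\pi_{j-1}(t)$.

For fixed $N$, a pair $(s,j)$ with $s\in Q_j\cap V(N)$ is called "crowded" if another point of $Q_j\cap V(N)$ lies within $7r_j$ of $s$. Since $\frac{16}3+1\le7$, the following holds:

$$\begin{gathered}\text{if } d(s,t)\le r_j,\ \ \pi_j(s),\pi_j(t)\le N \text{ and } (\pi_j(t),j)\text{ is not crowded,}\\ \text{then } \pi_j(s)=\pi_j(t).\end{gathered} \tag{4.3}$$

**Lemma 8.** There are at most $4N$ crowded pairs. There is a set $V^*(N)$, consisting of $0$ and at most $5N$ further points, with

$$\hat d(t,V^*(N))\le72\,d(t,V(N))\qquad\text{for all }t .$$

**Proof.** Let $n_j=|Q_j\cap V(N)|$, and let $e_j$ be the number of crowded pairs of level $j$. A graph without isolated vertices has a dominating set with at most half of its vertices [11]. Therefore $V(N)$ is covered by $n_j-e_j/2$ balls of radius $8r_j$. Each of them contains at most one point of $Q_{j+2}$, so $e_j\le2(n_j-n_{j+2})$. Summation with $1\le n_j\le N+1$ gives $\sum e_j\le4N$.

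To obtain $V^*(N)$, add to $V(N)$ one point from every non-empty cluster which belongs to a crowded pair. For $t\notin V(N)$ take the least $j$ with $d(t,V(N))\le r_j/3$. By (4.2) and (4.3), the cluster of $t$ at level $j$ contains an added point or the point of $V(N)$ nearest to $t$. Finally, $6r_j\le72\,d(t,V(N))$. □

**Proof of theorem 2.** Fix $x$ and $\alpha$, and put $k=m(x)$ and $\beta_t=xb_t/a$.

*(a) Links and anchors.* Let $l_0$ be the least $l$ with $4^l\ge a$. Put $N_{l_0}=2k$, and $N_l=4k\exp(2\cdot16^l)$ for $l>l_0$. By (4.1),

$$\sum_{l\ge l_0}4^l\,d(t,V(N_l))\le19xb_t. \tag{4.4}$$

We link every point of $V^*(N_{l+1})\setminus\{0\}$ to a $\hat d$-nearest point of $V^*(N_l)$. There are at most $20k\exp(32\cdot16^l)$ such links of level $l$.

For large $l$ we have $V^*(N_l)=V$. So the links lead from each $t$ down to a point $q(t)\in V^*(2k)$, where a path stays at $0$ once it has reached it. By lemma 8, the ultrametric inequality and downward induction, the link of level $l$ on this path has a $\hat d$-length of at most $72\,d(t,V(N_l))$.

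From every non-empty fibre $\{t:q(t)=s\}$ with $s\ne0$, choose a point with the smallest $b_t$. These "anchors" form a set $S$ with $|S|\le10k$. We order $S$ by increasing $b_t$. Let $\rho_t$ and $\hat\rho_t$ be the $d$-distance and the $\hat d$-distance from $t\in S$ to the set consisting of $0$ and its predecessors.

*(b) The anchors are nearly as close for $\hat d$ as for $d$.* Let $\mathcal J_t$ be the set of all $j$ with $12\beta_t\le r_j<\hat\rho_t/6$. Then

$$\log_+(\hat\rho_t/\beta_t)\le C+|\mathcal J_t|\log4 .$$

For $j\in\mathcal J_t$, the point $t$, its predecessors and $0$ have labels in $V(2k)$, by (4.1) and (4.2). The cluster of $t$ contains neither a predecessor nor $0$. So every crowded pair (for $N=2k$) is of the form $(\pi_j(t),j)$, $j\in\mathcal J_t$, for at most one anchor $t$. By lemma 8 these cases number at most $8k$.

In all other cases (4.3) gives $\rho_t>r_j$. For each $t$ there are at most $\log_+(\rho_t/(2\beta_t))/\log4$ such values $j$.

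For any $y$, the balls $B(t,yb_t/a)$ with $t\in S$ and $\rho_t>2yb_t/a$ are disjoint, owing to the order of $S$, and their radii are below $1$. By (1.4) there are at most $m(y)$ of them. Integrating this count against $dy/y$, we arrive at

$$\sum_{t\in S}\log_+\frac{\hat\rho_t}{\beta_t}\le Ck+\sum_{t\in S}\log_+\frac{\rho_t}{2\beta_t}\le Ck+\int_x^\infty m(y)\frac{dy}y. \tag{4.5}$$

*(c) Exponential tilting.* Let $T$ be diagonal with $\tau_t=\beta_t^{-2}$ on $S$ and $\tau_t=0$ elsewhere. Tilting $\Gamma_n(\alpha,R')$ by the factor $\exp(-\sum\tau_tX_t)\le1$ gives

$$F(y;\alpha,R')\ge|I_n+R'T|^{-\alpha}F(y;\alpha,\Sigma),\qquad\Sigma=(R'^{-1}+T)^{-1}. \tag{4.6}$$

Here $\Sigma\preceq R'$, and $\sigma_{tt}\le\beta_t^2$ for $t\in S$. If $R'^{-1}$ is an M-matrix, so is $\Sigma^{-1}$.

The determinant of $R'_S+\mathrm{Diag}(\beta_t^2)$ is a product of successive conditional variances. Each of them is at most $\hat\rho_t^2+2\beta_t^2$, as is seen by subtracting the nearest predecessor, or nothing if $0$ is nearest. With (4.5) it follows that

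$$\alpha\log|I_n+R'T|\le J_R(x;\alpha)+C\alpha k. \tag{4.7}$$

*(d) The tilted distribution.* Put $\nu=\lceil2\alpha\rceil\le2a^2$. Let $\mathbf Z_t\in\mathbb R^\nu$ be formed from $\nu$ independent $N_n(0,\Sigma)$-vectors, and $\mathbf Z_0=0$. We impose two kinds of conditions.

For every anchor we require $|\mathbf Z_t|\le2\sqrt\nu\,\beta_t$. Each of these events has a probability of at least $\frac34$.

For every link $(s,s')$ of level $l$ we require $|\mathbf Z_s-\mathbf Z_{s'}|\le12\cdot4^l\,\hat d(s,s')$. Since $\sqrt\nu\le2\cdot4^l$, Gaussian concentration bounds the probability of a violation by $\exp(-50\cdot16^l)$.

By the GCI all conditions hold together with a probability of at least $e^{-Ck}$. They imply $|\mathbf Z_t-\mathbf Z_{q(t)}|\le Cxb_t$ by (4.4). Comparison with the anchor of the same fibre, or with $\mathbf Z_0$, then gives $|\mathbf Z_t|\le C_4xb_t$ for all $t$. With $y_t=(C_4xb_t)^2$ we thus have

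$$F(y;\nu/2,\Sigma)\ge e^{-Ck}.$$

If $\alpha\ge\frac12$, then $F(y;\alpha,\Sigma)\ge F(y;\nu/2,\Sigma)$, by equality of the shapes or by infinite divisibility. If $\alpha<\frac12$, a $\Gamma_n(\frac12,\Sigma)$-vector dominates the sum of $p=[1/(2\alpha)]\ge1/(4\alpha)$ independent $\Gamma_n(\alpha,\Sigma)$-vectors, so $F(y;\frac12,\Sigma)\le F(y;\alpha,\Sigma)^p$. In both cases

$$F(y;\alpha,\Sigma)\ge e^{-C\alpha k}.$$

Together with (4.6) and (4.7) this gives

$$-\log P_{R'}(C_4x;\alpha)\le J_R(x;\alpha)+C_5\alpha\,m(x)\le J_R(xe^{-C_5/2};\alpha),$$

because $m$ is non-increasing. □

## 5. The optimal minorant, some consequences and two examples

**Theorem 3.** Let $R\ge0$ be a non-singular correlation matrix. With $\hat d$ from theorem 2, define $R_*$ by

$$r_{*,ij}=\max\big(0,\,1-\tfrac12\hat d(i,j)^2\big).$$

Then $R_*$ is a nested M-minorant of $R$, and (1.5) holds for every M-minorant $R_0$ of $R$, all $x>0$ and all $\alpha>0$. In particular,

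$$P_{R_0}(x;\alpha)\le P_{R_*}(C^2x;\alpha).$$

**Proof.** $R_*$ is nested because $\hat d$ is an ultrametric. We have $R_*\le R$ because $\hat d\ge d$ and $R\ge0$. The metric of $R_*$ is at most $\hat d$, so theorem 2 gives the right inequality in (1.5).

If $R_0\le R$, the balls for $R_0$ are contained in those for $R$. Every measure which is admissible for $R_0$ is then admissible for $R$, so $J_{R_0}\ge J_R$. Theorem 1, applied to $R_0$, gives the left inequality. □

**Corollary 1.** If $R^{-1}$ is an M-matrix, then for all $x,\alpha>0$,

$$\exp(-J_R(x/C;\alpha))\le P_R(x;\alpha)\le\exp(-J_R(Cx;\alpha)).$$

If moreover $R_0$ is an M-minorant of $R$, then

$$F(y;\alpha,R_0)\le F(Cy;\alpha,R)\qquad\text{for all }y>0\text{ and all }\alpha>0. \tag{5.1}$$

**Proof.** Use theorem 1, theorem 2 with $R'=R$, and $J_{R_0}\ge J_R$. □

**Remarks.** In contrast to (1.2), no relation between $\alpha$ and $n$ is needed in (5.1). Whether (5.1) holds with $C=1$ is not decided here. For $\alpha\le1$ we have $1<a\le\sqrt2$. So corollary 1 also shows that, for M-matrices $R^{-1}$, the function $P_R(x;\alpha)^{1/\alpha}$ is independent of $\alpha\in(0,1]$ up to an absolute factor in $x$.

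For the levels used in simultaneous tests, the optimal minorant is also close to $R$ itself.

**Corollary 2.** Let $R\ge0$, $2\alpha\in\mathbb N$ and $P_R(x;\alpha)\ge\frac12$. Then

$$P_{R_*}(x;\alpha)\le P_R(x;\alpha)\le P_{R_*}(Cx;\alpha).$$

**Proof.** The left inequality is (1.2). For the right one let $x=1$ and $q=1-P_R(1;\alpha)\le\frac12$. Let $z^2$ be the upper $q$-quantile of the univariate gamma distribution with shape $\alpha\ge\frac12$. Then

$$b_t\ge z\ge c\big(a+\sqrt{\log(1/q)}\big)\qquad\text{for all } t\ge1.$$

Put $A_i=\{t:2^iz\le b_t<2^{i+1}z\}$, $i\ge0$. Since $X_t\ge\frac12Z_t^2$, the median of $\max_{A_i}|Z_t|$ is at most $C2^iz$, and by concentration so is its mean. By (2.1), for every $y\ge1$ the measure

$$y^{-1}q\,e^{-a^2}\sum_{i:\,A_i\neq\varnothing}2^{-i-1}\mu_{A_i}$$

is $Cy$-majorizing. The condition (1.4) is void at $Cy$ if $C$ is large enough. Hence $J_R(C;\alpha)\le2\alpha e^{-a^2}q\le q$. Theorem 3 now gives $P_{R_*}(C';\alpha)\ge e^{-q}\ge1-q$ with an absolute $C'$. □

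The first example shows that corollary 2 fails for the matrices with two or three one-factorial blocks from theorems 3 and 5 in [14], and for any fixed number of such blocks. The second shows that it cannot be extended to small probabilities by any choice of the minorant. In both examples $\alpha=\frac12$ and all $b_t=1$.

**Example 1.** Let $R$ consist of $p+1$ groups of size $q\ge2$, with the correlations $1-1/q$ within the groups and $\frac14$ between them. The median of $\max X_i$ is at most $C\log(p+1)$. By corollary 2 the same is true for $R_*$.

Now let $R_0\le R$ be any correlation matrix with at most $p$ one-factorial diagonal blocks, i.e. $r_{0,ij}=\lambda_i\lambda_j$ for $i\ne j$ within a block, $0\le\lambda_i<1$. In each block, all indices with $\lambda_i>\frac12$ belong to the same group. Hence some group has only factors $\lambda_i\le\frac12$, and at least $q/p$ of its members lie in one block. Given the common factor, these components are independent with variances of at least $\frac34$. With a standard normal variable $g$ it follows that

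$$P_{R_0}(x;\tfrac12)\le P(|g|\le2x)^{q/p}.$$

For fixed $p$, the median of $\max X_i$ under $R_0$ is therefore at least of order $\log n$.

**Example 2.** Let $R=(1-\eta)\big(\cos((i-j)/n)\big)+\eta I_n$ with $\eta>0$. All its entries are positive. In the limit $\eta\to0$ we have $Z_i=g_1\cos(i/n)+g_2\sin(i/n)$, and the probability of the rectangle is at least $1-e^{-x^2}$. Thus, for sufficiently small $\eta$,

$$P_R(x;\tfrac12)\ge\tfrac12x^2,\qquad 1/n\le x\le1 .$$

On the other hand $d(i,j)\ge|i-j|/(2n)$. So (1.4) gives $m(y)\ge c/y$ for $1/n\le y\le1$. By theorem 3, every M-minorant $R_0$ of $R$ satisfies

$$P_{R_0}(x;\tfrac12)\le e^{-c/x},\qquad 1/n\le x\le c .$$

The true probability is at least of order $x^2$, while every bound obtainable from (1.2) is exponentially small in $1/x$.
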